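\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\enorm}[1]{\Vert #1 \Vert_2}
\newcommand{\onorm}[1]{\Vert #1 \Vert_1}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[CoSaMP with Mixed Operators]{A Short Proof of Stable Recovery by CoSaMP with Mixed Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In compressed sensing, the matrix available to the decoder is often only an
approximation of the one that took the measurements. Herman and Needell proved
that Compressive Sampling Matching Pursuit (CoSaMP) is stable under such a
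mismatch, by reduction to the recovery theorem of Needell and Tropp. We give a
short proof from the definitions, including the convergence of CoSaMP itself.
The usual identification, support merger and estimation lemmas are replaced by
one chain of inequalities, which compares the least-squares estimate with a
thresholded gradient step. No bounds on pseudoinverses or on correlations
between columns are needed. The proof also dispenses with one hypothesis and
one error term of the original theorem.
\end{abstract}

\maketitle

\section{Introduction}

The aim of compressed sensing is to reconstruct a signal $x\in\C^d$ from
measurements $y=Ax+e$, where $A\in\C^{m\times d}$ has few rows and $e$ is
noise. A vector is \emph{$s$-sparse} if at most $s$ of its entries are nonzero.
We write $x_s$ for the result of keeping $s$ entries of $x$ of largest magnitude
and setting the others to zero, with ties broken arbitrarily. Thus $x_s$ is a
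nearest $s$-sparse vector to $x$ in the Euclidean norm. Reconstruction is
possible when the tail $x-x_s$ is small and $A$ has the following property of
Cand\`es and Tao~\cite{CT05}.

\begin{definition}
The \emph{restricted isometry constant} (RIC) $\delta_s$ of $A$ is the least
$\delta\ge0$ such that
$$
(1-\delta)\enorm{p}^2\le\enorm{Ap}^2\le(1+\delta)\enorm{p}^2
\qquad\text{for all $s$-sparse }p.
$$
These inequalities are called the \emph{restricted isometry property} (RIP).
\end{definition}

Our subject is the greedy algorithm CoSaMP of Needell and Tropp~\cite{NT09}.
We call the matrix given to the algorithm $\Phi$, since it may differ from $A$.
For an index set $T$, the symbols $w|_T$ and $\Phi_T$ stand for the entries of
$w$ and the columns of $\Phi$ with indices in $T$.

\bigskip
\noindent\textsc{Compressive Sampling Matching Pursuit (CoSaMP)}

\nopagebreak
\noindent\fbox{\parbox{0.96\textwidth}{
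\textsc{Input:} A matrix $\Phi$, measurements $y$, and a sparsity level $s$.

\textsc{Procedure:} Start from $a^0=0$, and for $k=1,2,\dots$ do the following.
\begin{description}
\item[Proxy] Form $v=y-\Phi a^{k-1}$ and $u=\Phi^*v$, and let\\
$T=\supp(u_{2s})\cup\supp(a^{k-1})$.
\item[Estimation] Let $w|_T=\Phi_T^\dagger y$ and $w|_{T^c}=0$, so that $w$
minimizes $\enorm{y-\Phi w}$ among vectors supported on $T$.
\item[Pruning] Let $a^k=w_s$.
\end{description}
\textsc{Output:} The last iterate computed, denoted by $x^\sharp$.
}}
\bigskip

Needell and Tropp show that, when the RIC of order $4s$ is at most $0.1$, the
error decreases geometrically until it reaches the level of the noise and the
tail. They first derive bounds on pseudoinverses and on correlations between
disjoint sets of columns. They then bound the part of the error missed by
$\supp(u_{2s})$, the part of the signal missed by $T$, the error of $w$, and the
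error of $w_s$~\cite[Lemmas 4.2--4.5]{NT09}. Later analyses refine this scheme
and allow larger RICs; see Foucart~\cite{Fou12}, the textbook
account~\cite[Chapter~6]{FR13}, and~\cite{SXL13,SL16,ZL20}.

Our proof never asks how much of the signal lies in $T$. It uses only that
$a^{k-1}+u_{2s}/1.1$ is supported on $T$, and so has residual at least as large
as that of $w$. This residual is bounded by the quadratic majorization argument
that Garg and Khandekar~\cite{GK09} used for iterative hard thresholding (see
also Blumensath~\cite{Blu11}). Arguments based on the decrease of the residual
were applied to methods of CoSaMP type by Jain, Tewari and Dhillon~\cite{JTD11}
and by Jain, Tewari and Kar~\cite{JTK14}. Both papers treat a variant with a
second least-squares step after pruning. The first states its result for
noiseless signals with nonzero entries $\pm1$, and the second runs the
algorithm at a sparsity level above that of the signal. Our observation is that
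majorization, applied to the $2s$-sparse \emph{correction} to $a^{k-1}$,
handles the unmodified algorithm with arbitrary noise in a single line.

\section{Mixed Operators}

Suppose now that the signal is encoded by $A$ and decoded with $\Phi$. For a
matrix $M$, let $\enorm{M}^{(s)}$ be the maximum of $\enorm{Mp}$ over $s$-sparse
unit vectors $p$. As in~\cite{HS10,HN10}, we measure the mismatch by
$$
\eps=\enorm{A-\Phi},\qquad
\eps^{(s)}=\enorm{A-\Phi}^{(s)},\qquad
\eps_A^{(s)}=\frac{\enorm{A-\Phi}^{(s)}}{\enorm{A}^{(s)}}.
$$
The symbol $\delta_s$ always refers to $A$.

\subsection{Earlier Results for Mixed Operators}

Herman and Strohmer~\cite{HS10} established the stability of
$\ell_1$-minimization in this model. The counterpart for CoSaMP is due to
Herman and Needell. It involves the quantities
$$
\alpha_s=\frac{\enorm{x-x_s}}{\enorm{x_s}},\qquad
\beta_s=\frac{\onorm{x-x_s}}{\sqrt s\,\enorm{x_s}},\qquad
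\kappa_A^{(s)}=\sqrt{\frac{1+\delta_s}{1-\delta_s}}.
$$

\begin{theorem}[{\cite[Theorem 2.2]{HN10}}]\label{thm:HN}
Assume that
\begin{equation}\label{eq:cond}
\delta_{4s}\le\frac{1.1}{\big(1+\eps_A^{(4s)}\big)^2}-1
\end{equation}
and that the signal $x$ has $\alpha_s+\beta_s\le1/(2\kappa_A^{(s)})$. Put
$b=Ax$ and $y=b+e$. Then CoSaMP, run on $\Phi$ and $y$, produces $x^\sharp$ with
$$
\enorm{x^\sharp-x}\le C\Big(\enorm{x-x_s}+\frac{\onorm{x-x_s}}{\sqrt s}
+(\eps\alpha_s+\eps^{(s)})\enorm b+\enorm e\Big),
$$
where $C$ is an absolute constant.
\end{theorem}

No halting criterion is specified in~\cite{HN10}; the assertion is that the
bound holds once enough iterations have been performed. Chen and Gu~\cite{CG13}
later obtained a bound with no condition on the signal, expressed through
$\enorm x$ in place of $\enorm b$. They take $x_s$ as the vector to be
recovered and then apply the standard convergence estimate for CoSaMP. We use
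the same splitting of the measurements.

\subsection{A Direct Proof for CoSaMP}

We prove the following statement, which covers every iterate. Since
$\eps\alpha_s\ge0$, it contains Theorem~\ref{thm:HN}.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:cond}. Let $x$ and $e$ be arbitrary, put $b=Ax$ and $y=b+e$,
and set
$$
\nu=\enorm{x-x_s}+\frac{\onorm{x-x_s}}{\sqrt s}+\eps^{(s)}\enorm b+\enorm e.
$$
Then the iterates of CoSaMP, run on $\Phi$ and $y$, satisfy
\begin{equation}\label{eq:main}
\enorm{a^k-x}\le0.95^k\,\enorm{x_s}+121\,\nu\qquad(k\ge0).
\end{equation}
For all sufficiently large $k$ we have $\enorm{a^k-x}\le121\,\nu$, even if
$\nu=0$.
\end{theorem}

For a sparse signal the tail vanishes, and we recover
\cite[Corollary~2.3]{HN10}.

\begin{corollary}
If in addition $x$ is $s$-sparse, then for all sufficiently large $k$,
$$
\enorm{a^k-x}\le121\big(\eps^{(s)}\enorm b+\enorm e\big).
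$$
\end{corollary}

We begin with the effect of one iteration.

\begin{lemma}[One iteration]\label{lem:step}
Suppose that $0.9\enorm p^2\le\enorm{\Phi p}^2\le1.1\enorm p^2$ for all
$4s$-sparse $p$, and that $y=\Phi z+r$ with $z$ an $s$-sparse vector. Then
$$
\enorm{a^k-z}\le0.95\,\enorm{a^{k-1}-z}+5\enorm r\qquad(k\ge1).
$$
\end{lemma}

\begin{proof}
Let $v,u,T,w$ be as in iteration $k$. The ideal correction $h=z-a^{k-1}$ is
$2s$-sparse, and $v-\Phi h=r$. Define
$$
Q(p)=\enorm{v-\Phi p}^2+\big(1.1\enorm p^2-\enorm{\Phi p}^2\big).
$$
For $2s$-sparse $p$, the term in parentheses lies between $0$ and
$0.2\enorm p^2$. Expanding the first square shows that $Q(p)$ equals
$1.1\enorm{p-u/1.1}^2$ plus a constant. Hence $g=u_{2s}/1.1$ minimizes $Q$ among
$2s$-sparse vectors. Since $a^{k-1}+g$ is supported on $T$, the minimality of
$w$ gives
\begin{equation}\label{eq:chain}
\enorm{y-\Phi w}^2\le\enorm{v-\Phi g}^2\le Q(g)\le Q(h)
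\le\enorm r^2+0.2\enorm h^2.
\end{equation}
Now $\enorm{w_s-w}\le\enorm{z-w}$ because $z$ is $s$-sparse, and $w-z$ is
$4s$-sparse because $|T|\le3s$. Therefore
\begin{equation}\label{eq:prune}
\enorm{a^k-z}\le2\enorm{w-z}\le\frac{2\enorm{\Phi(w-z)}}{\sqrt{0.9}}
\le\frac{2\big(\enorm{y-\Phi w}+\enorm r\big)}{\sqrt{0.9}}.
\end{equation}
By~\eqref{eq:chain}, the last expression is at most
$\sqrt{8/9}\,\enorm h+(4/\sqrt{0.9})\enorm r$. Finally, $\sqrt{8/9}<0.95$ and
$4/\sqrt{0.9}<5$.
\end{proof}

It remains to check the hypothesis on $\Phi$ and to bound $r$ when $z=x_s$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\delta=\delta_{4s}$ and $\eta=\eps_A^{(4s)}$, so that~\eqref{eq:cond}
reads $(1+\delta)(1+\eta)^2\le1.1$. In particular $\delta\le0.1$. For a
$4s$-sparse unit vector $p$ we have $\enorm{Ap}\le\sqrt{1+\delta}$ and
$\enorm{(\Phi-A)p}\le\eta\sqrt{1+\delta}\le\sqrt{1.1}-1$. Thus
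$\eps^{(s)}\le0.05$, and expanding $\enorm{Ap+(\Phi-A)p}^2$ gives
\begin{equation}\label{eq:rip}
\big|\enorm{\Phi p}^2-1\big|\le\delta+(2\eta+\eta^2)(1+\delta)
=(1+\delta)(1+\eta)^2-1\le0.1.
\end{equation}
So Lemma~\ref{lem:step} applies with $z=x_s$ and
$r=(A-\Phi)x_s+A(x-x_s)+e$. By induction from $a^0=0$,
\begin{equation}\label{eq:iter}
\enorm{a^k-x_s}\le0.95^k\enorm{x_s}+100\enorm r.
\end{equation}

To bound $\tau=\enorm{A(x-x_s)}$, split the tail as $x-x_s=t^1+t^2+\cdots$,
where $t^1$ holds its $s$ largest entries in magnitude, $t^2$ the next $s$, and
so on. Each entry of $t^{j+1}$ has magnitude at most $\onorm{t^j}/s$, so
$\enorm{t^{j+1}}\le\onorm{t^j}/\sqrt s$. Hence
\begin{equation}\label{eq:tail}
\tau\le\sqrt{1.1}\sum_{j\ge1}\enorm{t^j}
\le\sqrt{1.1}\Big(\enorm{x-x_s}+\frac{\onorm{x-x_s}}{\sqrt s}\Big).
\end{equation}
Also $\enorm{x_s}\le\enorm{Ax_s}/\sqrt{0.9}\le1.06(\enorm b+\tau)$. Using
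$\eps^{(s)}\le0.05$ and then~\eqref{eq:tail}, we get
$$
\enorm r\le\eps^{(s)}\enorm{x_s}+\tau+\enorm e
\le1.06\big(\eps^{(s)}\enorm b+\tau\big)+\enorm e\le1.2\,\nu.
$$
Since $\enorm{x-x_s}\le\nu$, inequality~\eqref{eq:main} now follows
from~\eqref{eq:iter}.

Lastly, $T$ determines $w$, and $a^k$ is obtained by setting some entries of
$w$ to zero. The iterates therefore lie in a finite set. So
$\enorm{a^k-x}-121\nu$ takes only finitely many values, and by~\eqref{eq:main}
no positive value can occur infinitely often.
\end{proof}

\section{Discussion}

The simplification lies in~\eqref{eq:chain}. This line does the work of the
identification, support merger and estimation lemmas of~\cite{NT09}, and of the
matrix estimates on which they rest. An iteration is analyzed by applying the
definition of the RIP to just three vectors, namely $g$, $h$ and $w-z$. The
remaining ingredients are familiar, and were proved above for completeness. The
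first inequality in~\eqref{eq:prune} is the pruning lemma of~\cite{NT09}, the
bound~\eqref{eq:rip} is due to Herman and Strohmer~\cite{HS10},
and~\eqref{eq:tail} is \cite[Proposition~3.5]{NT09}, obtained here from the
block decomposition used in~\cite{CRT06}.

We have not tried to enlarge the range of admissible matrices. If $\Phi$ has
RIC $\hat\delta$ of order $4s$, the same argument gives the contraction factor
$(8\hat\delta/(1-\hat\delta))^{1/2}$, which is below $1$ for $\hat\delta<1/9$.
This covers all of condition~\eqref{eq:cond}, though not the larger ranges
in~\cite{Fou12,SXL13,SL16,ZL20}.

Theorem~\ref{thm:HN} specifies neither a rate of convergence nor a halting
rule, but both can be supplied in a few lines. The rate $1/2$ of~\cite{NT09}
follows by comparing $w$ with $a^{k-1}+u_{2s}$ and arguing as in Foucart's
analysis of hard thresholding~\cite{Fou12}. In the setting of
Lemma~\ref{lem:step}, let $U=\supp(u_{2s})\cup\supp(h)$. Then $|U|\le4s$, so the
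eigenvalues of $\Phi_U^*\Phi_U$ lie in $[0.9,1.1]$. Since $u_{2s}$ and $h$
vanish off $U$, the inequality $\enorm{u_{2s}-u}\le\enorm{h-u}$ remains true
after restriction to $U$. As $u=\Phi^*(\Phi h+r)$, this yields
$$
\enorm{u_{2s}-h}\le2\enorm{(\Phi_U^*\Phi_U-I)h|_U+\Phi_U^*r}
\le0.2\enorm h+2\sqrt{1.1}\,\enorm r.
$$
Thus $\enorm{y-\Phi w}\le\enorm{\Phi(h-u_{2s})+r}\le0.21\enorm h+3.2\enorm r$,
and~\eqref{eq:prune} gives
\begin{equation}\label{eq:half}
\enorm{a^k-z}\le\tfrac12\enorm{a^{k-1}-z}+9\enorm r.
\end{equation}
Consequently~\eqref{eq:main} also holds with right-hand side
$2^{-k}\enorm{x_s}+23\nu$.

For a halting rule that needs no knowledge of $\nu$, stop at the first $k$ with
$\enorm{y-\Phi a^k}\ge\frac34\enorm{y-\Phi a^{k-1}}$. Such a $k$ exists because
the iterates lie in a finite set. At that iteration, with $z=x_s$, the RIP
and~\eqref{eq:half} give
$$
\tfrac34\big(\sqrt{0.9}\,\enorm h-\enorm r\big)\le\enorm{y-\Phi a^k}
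\le\sqrt{1.1}\big(\tfrac12\enorm h+9\enorm r\big)+\enorm r.
$$
Hence $\enorm h\le60\enorm r$ and $\enorm{a^k-x_s}\le39\enorm r$, so the output
$x^\sharp=a^k$ satisfies $\enorm{x^\sharp-x}\le48\,\nu$.

\end{document}
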